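# The Expressive Power of LLM-Based Agents with Finite Context Length: A Two-Weight Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent based on a Large Language Model (LLM) couples a Transformer of bounded context to an unbounded external memory. A recent paper shows that such an agent can be Turing complete, using four attention layers, two ReLU networks and a context of six tokens. We prove the same theorem with one vector identity and one induction. Our Transformer has one layer, one softmax head, a context of two tokens and two nonzero weights. The same weights serve every Turing machine, input and running time. The environment supplies two lookups that the original agent already uses, and it never moves the head or computes an address.

## 1 Introduction

An LLM-based agent can store what it generates and retrieve it later, so a short context need not limit the length of its computation. Anonymous (n.d.), which we call the *source paper*, makes this precise. Its Theorem 1 states that an agent with retrieval-augmented generation (RAG) can simulate any Turing machine using a 4-layer, single-head ReLU Transformer with context length at most 6.

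That proof represents head positions as points on a circle, takes four hard-attention limits, and treats input symbols, written symbols and blanks separately. Shorter arguments are known for related agents. They place the transition table inside the model and give the environment a tool that moves the head.

In this paper, we observe that **a step of a Turing machine is one of its rules, translated to the position of the head**. The source paper's agent already retrieves the rule. What remains is an addition, which uniform attention performs exactly. Our contributions are as follows:

1. **A simpler proof of expressiveness.** We obtain the full theorem without auxiliary lemmas, hard attention, positional encodings or a neural lookup table.

2. **A smaller, uniform construction.** One Transformer of dimension 7 simulates every machine, with one call per step.

3. **Trade-off between model capacity and environment access.** The same induction applies if the rule database is removed and the Transformer computes the transitions itself, at the cost of one hidden ReLU layer.

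## 2 Related Works

**Expressive Power of Transformers and Chain-of-Thought** Pérez et al. (2019) and Merrill and Sabharwal (2023) simulate Turing machines with a growing context. We borrow two ideas from these proofs: uniform attention can add up head moves, and a cell's content is the last symbol written there. Our key comparison in Section 5.1 is the layer-norm hash used by Merrill and Sabharwal. Li and Wang (2025) achieve constant bit-size with a context proportional to the space used. Giannou et al. (2023) and Qiu et al. (2024) fix the weights and supply the program as data, as we do.

**Expressive Power of Agents** Schuurmans (2023) proves universality for a pretrained LLM whose instructions and tape are kept in an associative memory. An external parser increments the head position. Wen et al. (2024) simulate polynomial-time machines with a recurrent network that keeps the head position and reads cells by retrieval. Together with the source paper, these are the closest precedents for our use of memory. Qiao et al. (2026) combine linear-time tools with finite-precision Transformers of width $O(|Q||\Sigma|)$, where $Q$ is the state set and $\Sigma$ the tape alphabet. See also Chen and Liu (2026) and Cui et al. (2026).

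The shortest arguments we know are those of Zubić et al. (2026, Theorem 7) and Zhao et al. (2026). Both are the textbook step-by-step simulation, with a head-moving operation provided outside the model. Both treat the model as an abstract controller or oracle, so a theorem about networks requires a further, machine-dependent construction. Zubić et al. supply a one-hot state-space model. For Transformers, one can use the feed-forward table of Pérez et al. (2019, Lemma B.2). We keep the textbook induction and replace both the head-moving operation and the network for the table by the single identity (2) below.

## 3 Inspired by the Original Construction

**Setting** At each step, the source paper's agent retrieves three tokens:

- an input token $\bar y$;
- a token $\widetilde y$ that matches the current state and symbol and contains the corresponding transition;
- the latest token $\widetilde y_c$ at the next head position.

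The transition function does not occur in that paper's weights. It reaches the Transformer through $\widetilde y$, so the database must contain each rule before its first use.

**Analysis** Much of the original network therefore relocates information that retrieval has already found. Table 1 shows how a different token layout removes this work.

| Original component | Purpose | Replacement |
|---|---|---|
| Layer 1 | Feed in the input | The input is stored like any other write |
| Layer 2 | Copy the transition from $\widetilde y$ | The residual connection carries it |
| First ReLU network | Rotate the head position | One addition |
| Layer 3 | Copy the next symbol from $\widetilde y_c$ | The cell is fetched one round later, and its symbol is part of the rule query |
| Second ReLU network | Choose among input, written and blank symbols | One lookup covers all three |
| Layer 4 | Move the results to the last row | They are already there |

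*Table 1: The components of the source paper's Transformer and what replaces them.*

## 4 Preliminary

### 4.1 Workflow of Agent

We use the five stages of the source paper: perception, inference, action, memory update and iteration. The environment holds a database $\mathcal{DB}$ and a tape store $\mathcal{TP}$. Each is a set of tokens with distinct *keys*, where a key is a designated group of coordinates. There are two operations:

- $\mathrm{get}(\mathcal S,k)$ returns the token of $\mathcal S$ with key $k$, or the zero vector if there is none.
- $\mathrm{put}(\mathcal S,y)$ inserts $y$, replacing any token with the same key.

The second is the replace-or-insert operation of the source paper's Algorithm 1. As in that paper, a tool prints the symbols in $\mathcal{TP}$ upon acceptance.

### 4.2 Turing Machine

A machine $M$ has states $Q=\{0,\dots,|Q|-1\}$ and symbols $\Sigma=\{0,\dots,|\Sigma|-1\}$. The symbol $0$ is the blank. The halting states are $0$ (reject) and $1$ (accept), and the transition function is

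$$\delta:(Q\setminus\{0,1\})\times\Sigma\to Q\times\Sigma\times\{-1,+1\}.$$

Before step $t\ge1$, the machine has state $q_t$, head position $c_t$ and tape $\tau_t:\mathbb Z\to\Sigma$. Initially $c_1=1$, the input $x_1\cdots x_n$ occupies cells $1,\dots,n$, and all other cells are blank. If $q_t\notin\{0,1\}$, then

$$s_t=\tau_t(c_t),\qquad (q_{t+1},v_t,m_t)=\delta(q_t,s_t),\qquad c_{t+1}=c_t+m_t,$$

and $\tau_{t+1}$ is $\tau_t$ with $v_t$ written in cell $c_t$. A one-sided tape is the special case in which the head stays on positive cells.

**Turing Task.** The agent must generate the transitions $(q_{t+1},v_t,m_t)$ in order as its chain of thought. It must stop exactly when $M$ halts, report the halting state, and print the final tape if $M$ accepts.

### 4.3 Transformer Architecture

**Attention head.** Tokens are the rows of a matrix $H$. With softmax applied row by row,

$$\mathcal Attn(H)=\mathrm{softmax}\big(HW_QW_K^{T}H^{T}\big)\,HW_V.$$

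**Transformer.** A single-head layer maps $H$ to $H+\mathcal Attn(H)$ and then maps each row $h$ to $h+f(h)$, where $f$ is a ReLU network. We write $\mathrm{TF}(H)$ for the last row after the last layer.

**Token Embedding.** A token is a row vector in $\mathbb R^7$ with coordinates named

$$(\mathsf{state},\ \mathsf{read},\ \mathsf{next},\ \mathsf{write},\ \mathsf{move},\ \mathsf{from},\ \mathsf{to}).$$

It describes a transition and the two positions between which the head travels. A rule $\delta(q,s)=(q',v,m)$ is embedded as a step centered at the origin:

$$r(q,s)=\big(q,\ s,\ q',\ v,\ m,\ -\tfrac m2,\ \tfrac m2\big).\tag{1}$$

## 5 The Expressive Power of Agents with Finite Context Length

**Theorem 1.** *There is a one-layer, single-head Transformer of dimension 7, with two nonzero weights, for which the agent below performs the Turing Task for every machine and every input. It uses context length 2 and one call per step. In particular, an LLM-based agent with a 4-layer, single-head ReLU Transformer of finite capacity and context length at most 6 can be Turing complete.*

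**External Environment.** The database $\mathcal{DB}$ holds the rule tokens (1), keyed by $(\mathsf{state},\mathsf{read})$. The store $\mathcal{TP}$ is keyed by $\mathsf{from}$. It initially holds the input tokens $(0,0,0,x_j,0,j,0)$ for $1\le j\le n$.

The agent keeps one token $y$, initially $(0,0,q_1,0,0,0,1)$. While $y.\mathsf{next}\notin\{0,1\}$, it performs the following round:

1. **Perception:** Retrieve $z=\mathrm{get}(\mathcal{TP},\,y.\mathsf{to})$ and then $r=\mathrm{get}(\mathcal{DB},\,(y.\mathsf{next},z.\mathsf{write}))$.
2. **Inference:** Compute $y'=\mathrm{TF}([y;r])$, where $[y;r]$ has rows $y$ and $r$.
3. **Action:** Execute $\mathrm{put}(\mathcal{TP},y')$.
4. **Memory Update:** Set $y\leftarrow y'$.
5. **Iteration:** Return to the halting test.

On stopping, it reports $y.\mathsf{next}$. If this is $1$, it prints the $\mathsf{write}$ coordinates of $\mathcal{TP}$ in key order.

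**Remark 1** (Comparison with the original agent). The tokens $r$ and $z$ play the roles of $\widetilde y$ and $\widetilde y_c$. The original agent must query the next head position before the forward pass that computes it. Here every query is copied from tokens already at hand.

**Remark 2** (The lookups alone do not suffice). Outside the Transformer, the workflow only copies and compares numbers. If $\mathrm{TF}$ also merely copied fixed coordinates, a run could contain only the finitely many numbers present at its start. It would then have finitely many configurations, and halting could be decided by detecting a repetition.

### 5.1 Retrieval-Augmented Generation (RAG)

Both memory operations can be implemented by the cosine search of the source paper. Embed a key $k$ as $(k,1)$. Two such vectors have cosine similarity $1$ exactly when one is a positive multiple of the other, and the last coordinate forces that multiple to be $1$. Key matching is therefore top-1 retrieval followed by a test for similarity $1$. The same test appears in the source paper's Algorithm 1.

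### 5.2 Transformer Construction and Proof of Theorem 1

**The layer.** Take $W_Q=W_K=0$ and $f=0$. Let $W_V$ have the value $2$ in entries $(7,6)$ and $(7,7)$, and zeros elsewhere. Thus $hW_V=2(h.\mathsf{to})\,u$, where $u=(0,0,0,0,0,1,1)$.

All attention scores vanish, so softmax gives each of the two rows weight $\frac12$. If $y.\mathsf{to}=c$ and $r=r(q,s)$ is the token (1), then

$$\mathrm{TF}([y;r])=r+\tfrac12(y+r)W_V=r+\big(c+\tfrac m2\big)u=(q,\ s,\ q',\ v,\ m,\ c,\ c+m).\tag{2}$$

**The induction.** We claim that at the $t$-th halting test,

$$y.\mathsf{next}=q_t,\qquad y.\mathsf{to}=c_t,\qquad \mathrm{get}(\mathcal{TP},j).\mathsf{write}=\tau_t(j)\quad\text{for all }j\in\mathbb Z.\tag{3}$$

For $t=1$ this holds by initialization, since an absent key yields the blank $0$.

Suppose (3) holds and $q_t\notin\{0,1\}$. Then $z.\mathsf{write}=s_t$, so $r=r(q_t,s_t)$. By (2), the generated token is

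$$y'=(q_t,\ s_t,\ q_{t+1},\ v_t,\ m_t,\ c_t,\ c_{t+1}).$$

It contains the required transition, and its $\mathsf{next}$ and $\mathsf{to}$ coordinates are $q_{t+1}$ and $c_{t+1}$. Storing it sets the symbol at key $c_t$ to $v_t$ and changes no other key. This proves (3) for $t+1$.

By (3), the agent stops exactly when $M$ halts, and it reports the same state. The keys of $\mathcal{TP}$ are the input cells and the cells written so far. These form an interval outside which the tape is blank, so the printed string is the final tape.

Finally, a layer with $W_V=0$ and $f=0$ is the identity. Appending three such layers gives the 4-layer statement. $\square$

**Remark 3** (Exactness). For a fixed machine, every number in the $t$-th forward pass is a multiple of $\frac14$ of magnitude $O(t)$. Hence $O(\log(t+1))$ bits per number give exact results. The original construction sends four attention scales to infinity, and its threshold $\cos((n+1)/T)$ depends on the input length $n$ and a time scale $T$. Our weights involve no limit and no such parameter.

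## 6 Trade-Off Between Model Capacity and Environment Access Frequency

Theorem 1 follows the source paper in retrieving the rules. One may instead want the Transformer to compute the transitions, with the environment storing nothing but the tape. This halves the number of lookups and makes the weights depend on the machine. (The proof is in Appendix A.)

**Corollary 1.** *For each machine $M$, there is a one-layer, single-head Transformer of dimension 7, with at most $3|Q||\Sigma|+14$ hidden ReLU units, whose agent performs the Turing Task on every input. It uses context length 2, one lookup and one write per step, and no rule database.*

## 7 Conclusion

We gave a short proof that an LLM-based agent with finite capacity and finite context can be Turing complete. Once rules and tape cells are retrievable, the model only has to translate a rule to the head position. Averaging two tokens does this exactly, with two weights shared by all machines.

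## Limitations

The weights and the context length are constant, but the bit length of addresses grows. The source paper's position embeddings also need unbounded precision. This is unavoidable for the interface of Section 4.1, because a finite set of possible tokens allows only finitely many memory contents. The constant-precision results of Zubić et al. (2026) and Qiao et al. (2026) use different memory tools.

We do not reprove the source paper's corollary on batching environment accesses. Our result concerns expressiveness and makes no claim about what trained models learn.

## References

Anonymous. n.d. The expressiveness power of LLM-based agent under the constrain of finite context length. ACL submission.

Liang Chen and Qi Liu. 2026. Neural paging: Learning context management policies for Turing-complete agents. *arXiv:2603.02228*.

Guanyu Cui, Zhewei Wei, and Kun He. 2026. Position: The Turing-completeness of autoregressive Transformers relies heavily on context management. *arXiv:2605.19514*.

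Angeliki Giannou, Shashank Rajput, Jy-yong Sohn, Kangwook Lee, Jason D. Lee, and Dimitris Papailiopoulos. 2023. Looped Transformers as programmable computers. In *International Conference on Machine Learning*.

Qian Li and Yuyi Wang. 2025. Constant bit-size Transformers are Turing complete. *arXiv:2506.12027*.

William Merrill and Ashish Sabharwal. 2023. The expressive power of Transformers with chain of thought. *arXiv:2310.07923*.

Jorge Pérez, Javier Marinković, and Pablo Barceló. 2019. On the Turing completeness of modern neural network architectures. *arXiv:1901.03429*.

Yimu Qiao, Lijia Yu, Ruichen Qiu, and Xiao-Shan Gao. 2026. On the Turing completeness of Transformers and agents. *arXiv:2609.20335*.

Ruizhong Qiu, Zhe Xu, Wenxuan Bao, and Hanghang Tong. 2024. Ask, and it shall be given: On the Turing completeness of prompting. *arXiv:2411.01992*.

Dale Schuurmans. 2023. Memory augmented large language models are computationally universal. *arXiv:2301.04589*.

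Kaiyue Wen, Xingyu Dang, and Kaifeng Lyu. 2024. RNNs are not Transformers (yet): The key bottleneck on in-context retrieval. *arXiv:2402.18510*.

Zelin Zhao, Xinyu Guo, Jingyuan Zhang, Yuxuan Zhang, and Yongxin Chen. 2026. Harnessing LLMs as agents: What does it cost? *arXiv:2610.02488*.

Nikola Zubić, Qian Li, Yuyi Wang, and Davide Scaramuzza. 2026. When does tool use increase the expressive power of finite-precision recurrent models? *arXiv:2607.06155*.

## A Proof of Corollary 1

We place the rules in a feed-forward table, an idea used by Pérez et al. (2019). Omit the lookup in $\mathcal{DB}$ and use the context $[z;y]$. Write $q=y.\mathsf{next}$, $c=y.\mathsf{to}$ and $s=z.\mathsf{write}$.

**Attention layer.** Take $W_Q=W_K=0$, and let the only nonzero entry of $W_V$ be $-2$ in position $(4,4)$. After attention, the last row $h$ agrees with $y$ except that

$$h.\mathsf{write}=y.\mathsf{write}-(z.\mathsf{write}+y.\mathsf{write})=-s.$$

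The linear form $k(h)=|\Sigma|\cdot h.\mathsf{next}-h.\mathsf{write}$ therefore equals the integer $|\Sigma|q+s$, which determines $(q,s)$.

**ReLU neural network.** The function

$$\Lambda(w)=\mathrm{ReLU}(w+1)-2\,\mathrm{ReLU}(w)+\mathrm{ReLU}(w-1)$$

equals $1$ at $w=0$ and vanishes at every other integer. Summing over all rules $\delta(p,a)=(p',v,m)$, set

$$f(h)=-h+(h.\mathsf{to})\,u+\sum_{p,a}\Lambda\big(k(h)-|\Sigma|p-a\big)\,(p,\ a,\ p',\ v,\ m,\ 0,\ m).$$

Each rule uses three hidden units. The two linear terms together use fourteen, by applying $w=\mathrm{ReLU}(w)-\mathrm{ReLU}(-w)$ to each coordinate of $h$.

Only the summand $(p,a)=(q,s)$ survives, so $h+f(h)$ equals the right-hand side of (2). The induction of Section 5.2 now applies with the same generated tokens. $\square$
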